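# Off-Policy Average-Reward Learning with Linear Function Approximation under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies off-policy reinforcement learning (RL) with linear function approximation in average-reward Markov decision processes (MDPs). The features are required only to represent the value function being sought. They need not be closed under Bellman backups or represent any density ratio.

For policy evaluation, we give an incremental algorithm with no tuning parameters and $O(d)$ cost per step, where $d$ is the number of features. If every state-action pair recurs in the data, its asymptotic error in the reward rate is at most the error of the best linear approximation to the value function. Under a coverage condition with constant $C$, its sample complexity is $\tilde O(C/\epsilon^2)$, with no explicit dependence on the number of states or features.

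For control under pushforward concentrability, we give polynomial-time algorithms when the optimal state and action values are both linear, and when the action values of all policies are linear. When only the optimal action values are linear, which is the premise of Q-learning, we show that estimating the optimal reward rate to constant accuracy has statistical query complexity $d^{\Theta(\log C)}$. The lower bound also applies to finding a good policy, and it holds even when successive states are nearly independent.

## 1. Introduction

We consider an agent that wishes to evaluate or maximize its long-run reward per step in a large MDP. Its data come from some other way of behaving, and it sees state-action pairs only through a vector of $d$ features. We ask whether the agent can succeed efficiently whenever the features are able to represent the relevant value function. This property of the features is called *realizability*.

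The tabular theory is well developed. Abounadi et al. (2001) introduced Q-learning based on relative value iteration (RVI), and Wan, Yu, and Sutton (2024) proved its convergence in weakly communicating MDPs. Subsequent work has addressed convergence to a point (Yu et al., 2025), convergence rates (Kar et al., 2026), step sizes without visitation counts (Antrobius and Zhang, 2026), and multichain models (Yu and Heidt, 2026). Wan et al. (2024) close by asking about the extension to function approximation, which is our starting point.

With function approximation, temporal-difference (TD) learning converges on-policy (Tsitsiklis and Van Roy, 1999), but off-policy updates can diverge (Baird, 1995). Gradient methods restore convergence to a TD fixed point (Zhang et al., 2021). That point can be arbitrarily poor, however (Kolter, 2011), and its defining equations can fail to identify a realizable value function (Perdomo et al., 2023). Accuracy guarantees therefore usually demand more of the approximator. Fitted Q-iteration uses closure under Bellman backups (Lee and Ryu, 2025), and reweighting methods use an approximator for the density ratio (Liu et al., 2018).

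Without such demands, the usual concentrability condition on the data does not suffice for sample-efficient learning (Foster et al., 2022; Jia et al., 2024). The work closest to ours is that of Xie and Jiang (2021). For discounted problems, they proved that realizability is statistically sufficient under a stronger condition, now called *pushforward concentrability*. Their algorithm compares all pairs of candidate value functions, so for a linear class it takes time exponential in $d$. Tkachuk et al. (2024) obtained a related statistical guarantee for finite-horizon trajectory data when all policies have linear values. To our knowledge, no polynomial-time method was known under realizability and pushforward concentrability alone, even for evaluating one policy.

Our first contribution is such a method for evaluation (Theorems 3.1 and 3.2). It assembles an artificial trajectory from the data, deciding by one inner product whether to keep each transition. Its error bound holds for any order of the data and any features. Coverage affects only its speed, and is needed only for halfspaces in feature space.

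Our second contribution is a polynomial-time method for control under two standard forms of linear realizability (Theorem 4.1). It learns a small model that is accurate on the unknown value function, and then solves that model.

Our third contribution concerns the remaining form, in which only the optimal action values are linear. We give a quasi-polynomial algorithm for the optimal reward rate (Theorem 4.2), and a matching lower bound for algorithms that use the data through averages (Theorem 4.3). In that model, no function approximation extension of RVI Q-learning has a polynomial guarantee under realizability and coverage. The earlier hardness result of Kane et al. (2022) for linear optimal values assumes no coverage. In our instances, uniformly random actions already explore perfectly.

Section 2 gives background. Sections 3 and 4 state the results for evaluation and control, Sections 5–7 contain the proofs, and Section 8 discusses limitations.

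## 2. Background

### 2.1 Average-Reward MDPs and Linear Features

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$. Write $\mathcal X=\mathcal S\times\mathcal A$. A pair $x\in\mathcal X$ yields a random reward in $[0,1]$ with mean $r(x)$, and a next state with law $p(\cdot\mid x)$. For a stationary policy $\pi$, define
$$Pv(x)=\sum_{s}p(s\mid x)v(s),\qquad P_\pi q(x)=\sum_{s,a}p(s\mid x)\pi(a\mid s)q(s,a).$$
Let $r(\pi,s)$ be the reward rate of $\pi$ from state $s$, and let $\operatorname{sp}(f)=\max f-\min f$.

We use two standard facts (Puterman, 1994, Chapters 8 and 9). If $r(\pi,\cdot)$ is a constant $r_\pi$, then the *evaluation equation*
$$q=r-r_\pi+P_\pi q \tag{2.1}$$
has a solution. If the MDP is weakly communicating, then the optimal reward rate is a constant $r_*$, and the *optimality equation*
$$q=r-r_*+Pv,\qquad v(s)=\max_a q(s,a), \tag{2.2}$$
has a solution. In neither case need the solutions be unique up to a constant.

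The features are a known map $\phi:\mathcal X\to\mathbb R^d$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices) and $\|\phi(x)\|\le1$. A function is *$B$-linear* if it equals $\phi^\top\theta$ plus a constant, with $\|\theta\|\le B$. We take $B\ge1$.

### 2.2 Off-Policy Data and Coverage

The data are transitions $(X_n,R_n,S_n')$, $n\ge1$. Let $\mathcal F_n$ be the history up to and including $X_n$, together with the learner's earlier random choices. Given $\mathcal F_n$, the outcome $(R_n,S_n')$ is generated by the MDP from $X_n$. This covers a single trajectory under any behavior policy, as well as independent samples.

For quantitative results we use the following conditions, in which $\mu$ is a distribution on $\mathcal X$.

**Assumption 2.1 (mixing of the data).** For some integer $\tau\ge1$, $\Pr(X_{n+\tau}=x\mid\mathcal F_n)\ge\mu(x)/2$ for all $n$ and $x$.

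Independent samples from $\mu$ satisfy this with $\tau=1$. An irreducible aperiodic behavior chain satisfies it with $\mu$ equal to its stationary distribution.

A *halfspace* is a set of the form $\{x:z^\top\phi(x)\ge c\}$.

**Assumption 2.2 (halfspace coverage of $\pi$).** For every halfspace $E$ and every $x$, $P_\pi\mathbf 1_E(x)\le C\mu(E)$.

**Assumption 2.3 (pushforward concentrability; Xie and Jiang, 2021).** For all $x,s,a$, we have $p(s\mid x)\le C\mu(s)$ and $\mu(a\mid s)\ge1/C$, where $\mu(s)$ is the state marginal.

Assumption 2.3 implies Assumption 2.2 for every policy, with constant $C^2$. Assumption 2.2 can be much weaker. For example, it allows deterministic transitions to pairs that never occur in the data.

### 2.3 TD Fixed Points

These conditions do not make the usual target of TD learning correct.

**Example 2.1.** Take one action, zero rewards, and a deterministic cycle through three states with scalar features $0,\frac13,1$. Let $\mu=(22,22,1)/45$. The value function is zero, hence realizable, and Assumptions 2.2 and 2.3 hold with $C=45$.

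A TD fixed point is a pair $(\theta,\bar r)$ whose TD error has mean zero and is orthogonal to $\phi$ under $\mu$. If $\phi'$ denotes the next feature, then $\mathbb E[\phi'-\phi]=7/15$ and $\operatorname{Cov}(\phi,\phi'-\phi)=0$. Thus $(\theta,7\theta/15)$ is a TD fixed point for every $\theta$, and the fixed-point equations say nothing about the reward rate. ∎

## 3. Off-Policy Evaluation by Stitching

### 3.1 Algorithmic Framework

Fix a stationary policy $\pi$ with constant reward rate $r_\pi$. The algorithm accepts some transitions and discards the rest. It accepts the first one, setting $n_1=1$ and $z_1=0\in\mathbb R^d$. After its $k$th acceptance, at time $n_k$, it proceeds as follows.

1. Draw $A_k'\sim\pi(\cdot\mid S'_{n_k})$ and let $Y_k=(S'_{n_k},A_k')$.
2. Accept the next transition whose starting pair is at least as far as $Y_k$ in the direction $z_k$:
$$n_{k+1}=\min\{n>n_k:\ z_k^\top\phi(X_n)\ge z_k^\top\phi(Y_k)\}. \tag{3.1}$$
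3. Record the resulting mismatch:
$$z_{k+1}=z_k+\phi(Y_k)-\phi(X_{n_{k+1}}). \tag{3.2}$$

The estimate of $r_\pi$ is $\bar R_k=\frac1k\sum_{j\le k}R_{n_j}$. Apart from sampling $\pi$, the algorithm needs $O(d)$ memory and $O(d)$ operations per transition. It uses no knowledge of the behavior policy.

A true trajectory of $\pi$ would continue from $Y_k$, whereas the stitched trajectory continues from $X_{n_{k+1}}$. The two pairs may be far apart. Rule (3.1) makes their feature differences cancel over time, so that no linear value function is much affected by the substitutions.

**Remark 3.1.** Artificial trajectories have been built by nearest-neighbor matching (Fonteneau et al., 2010) and by exact matching (Mandel et al., 2016). Our matching rule applies the approachability principle of Blackwell (1956). It requires only a one-dimensional comparison, which keeps the waiting time independent of $d$. ∎

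### 3.2 Main Results

**Theorem 3.1 (error bound for arbitrary data).** *Let $q$ solve (2.1), and let $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, for all $\theta\in\mathbb R^d$ and all $k$ with $n_k<\infty$,*
$$|\bar R_k-r_\pi|\le \operatorname{sp}(q-\phi^\top\theta)+\frac{2\|\theta\|+3(1+\operatorname{sp}(q))\sqrt{\ln(2k/\delta)}}{\sqrt k}.$$

*(ii) If every pair occurs infinitely often in the data almost surely, then almost surely all $n_k$ are finite and*
$$\limsup_{k\to\infty}|\bar R_k-r_\pi|\le\inf_\theta\operatorname{sp}(q-\phi^\top\theta).$$

In particular, $\bar R_k\to r_\pi$ if some solution of (2.1) is realizable. The approximation error is not multiplied by a horizon, a condition number, or a coverage constant.

Let $k(n)$ be the number of acceptances among the first $n$ transitions.

**Theorem 3.2 (rate of convergence).** *Let Assumptions 2.1 and 2.2 hold, let $q$ solve (2.1), and put $m_n=2\tau C(2+\ln n)$. For each $n$, with probability at least $1-2\delta$, we have $k(n)>\delta n/m_n$ and, for all $\theta$,*
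$$|\bar R_{k(n)}-r_\pi|\le \operatorname{sp}(q-\phi^\top\theta)+\Big(2\|\theta\|+3(1+\operatorname{sp}(q))\sqrt{\ln(2n/\delta)}\Big)\sqrt{\frac{m_n}{\delta n}}.$$

If $q$ is $B$-linear, then $\tilde O(\tau CB^2/\epsilon^2)$ transitions give error $\epsilon$ with any fixed confidence. The target policy need not mix.

The factor $C/\epsilon^2$ is unavoidable. It is already needed with one state, if the evaluated action has a Bernoulli reward and is sampled with probability $1/C$.

## 4. Off-Policy Control

In this section the MDP is weakly communicating, and the transitions are independent with $X_n\sim\mu$. We write $(X,R,S')$ for a generic transition.

### 4.1 Polynomial-Time Cases

We treat direct and discounted formulations together. For $\gamma<1$, *$\gamma$-values* are the usual discounted values. For $\gamma=1$, they are the solutions of (2.1) or (2.2). Let $c_0\in[0,\frac12]$ be a known constant with
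$$p(s\mid x)\ge c_0\,\mu(s)\qquad\text{for all }x,s. \tag{4.1}$$
The choice $c_0=0$ is always valid.

Besides $\phi$, we may be given state features $\psi:\mathcal S\to\mathbb R^d$ with $\|\psi(s)\|\le1$. Linearity of a function on $\mathcal S$ refers to these features.

An algorithm is *efficient* if it uses polynomially many samples, feature evaluations, arithmetic operations, and solutions of polynomial-size linear or convex quadratic programs. The polynomial is in $d,|\mathcal A|,B,C,1/\epsilon,1/\delta$, and the horizon $h$ below. The bounds $B$ and $C$ are known.

**Theorem 4.1.** *Let Assumption 2.3 hold.*

*(i) If some solution $(q,v)$ of (2.2) has both components $B$-linear, then an efficient algorithm estimates $r_*$ within $\epsilon$ with probability at least $1-\delta$.*

*(ii) Let $\gamma\in(0,1]$ satisfy $\lambda:=\gamma(1-c_0)<1$, and put $h=1/(1-\lambda)$. Suppose that either*

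- *(a) the optimal state and action $\gamma$-values are $B$-linear, or*
- *(b) the action $\gamma$-values of every deterministic stationary policy are $B$-linear.*

*Then an efficient algorithm returns an efficiently executable stationary policy $\pi$ such that, with probability at least $1-\delta$,*
$$r(\pi,s)\ge r_*-\epsilon-(1-\gamma)H\qquad\text{for all }s,$$
*where $H=\operatorname{sp}(v)$ for any solution of (2.2).*

When $c_0>0$, part (ii) applies directly with $\gamma=1$. For a general weakly communicating MDP, it applies with $c_0=0$ and a discount factor satisfying $(1-\gamma)H\le\epsilon$.

### 4.2 The Case of Q-Learning

Now suppose only that the $q$-component of a solution of (2.2) is linear. To state matching bounds, in this subsection and Section 7 we use the normalization
$$\|\phi(x)\|_\infty\le1,\qquad q=\phi^\top\theta_*+\text{const},\qquad\|\theta_*\|_1\le B,\qquad d\ge2. \tag{4.2}$$
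Passing between this and the Euclidean normalization changes $B$ by a factor of at most $\sqrt d$.

A *statistical query (SQ) algorithm* (Kearns, 1998) adaptively submits functions of $(X,R,S')$ with values in $[-1,1]$. It receives their expectations, up to an adversarial error bounded by a given *tolerance*. Its other computations are unrestricted. The model includes methods that use the data through expected updates or averages over large batches. Examples are the mean-update forms of RVI Q-learning, gradient TD, and fitted Q-iteration, with any auxiliary parameters or target networks.

**Theorem 4.2 (upper bound).** *Let (4.2) hold, and let Assumption 2.2 hold for a policy that is greedy with respect to $q$. For $\epsilon\in(0,1)$, put*
$$\ell=\big\lceil(24B/\epsilon)\ln(640B^2C/\epsilon^2)\big\rceil.$$
*An SQ algorithm estimates $r_*$ within $\epsilon$ using $d^{O(\ell)}$ time and queries, with tolerance $d^{-O(\ell)}$.*

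**Theorem 4.3 (lower bound).** *For every integer $k\ge2$ there is an action set of size $2^{O(k)}$ for which the following holds for infinitely many $d$. There is a family of MDPs with common states and features, each of which has these properties:*

- *condition (4.2) holds with $B=1$;*
- *$\mu$ is the stationary state-action distribution of the uniformly random policy and has full support;*
- *$0.9\,\mu(s)\le p(s\mid x)\le1.1\,\mu(s)$ for all $x,s$.*

*No SQ algorithm with at most $d^{k/5}$ queries of tolerance $d^{-k/5}$ succeeds on every member of the family with probability $2/3$ at either of the following tasks:*

*(i) estimating $r_*$ within $0.1$;*

*(ii) returning a stationary policy whose reward rate is at least $r_*-0.2$.*

These instances satisfy Assumptions 2.2 and 2.3 with $C=2|\mathcal A|$, and (4.1) with $c_0=\frac12$. So, for $B=1$ and $\epsilon=0.1$, the worst-case SQ complexity of estimating $r_*$ is $d^{\Theta(\log C)}$. Here $C$ is fixed and large, $d$ tends to infinity, and complexity counts both queries and inverse tolerance.

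The instances meet every hypothesis of Theorem 4.1(i) except that no features are supplied for $v=\max_a q(\cdot,a)$. The difficulty thus comes from the maximization in the Q-learning target.

## 5. Analysis of Stitching (Proofs of Theorems 3.1, 3.2)

**Proof of Theorem 3.1.** By (3.1), the increment in (3.2) has nonpositive inner product with $z_k$. Its norm is at most $2$. Hence $\|z_{k+1}\|^2\le\|z_k\|^2+4$, and
$$\|z_k\|\le2\sqrt k. \tag{5.1}$$

Each $n_j$ is a stopping time for $\{\mathcal F_n\}$, because acceptance is decided before the outcome of the transition is seen. Define
$$\xi_j=R_{n_j}-r_\pi+q(Y_j)-q(X_{n_j}),$$
with $\xi_j=0$ if $n_j=\infty$. By (2.1), these are martingale differences. Conditionally, each lies in an interval of length $1+\operatorname{sp}(q)$.

Apply the Azuma–Hoeffding inequality with failure probability $\delta/(k(k+1))$ for each $k$. With probability at least $1-\delta$,
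$$\Big|\sum_{j\le k}\xi_j\Big|\le(1+\operatorname{sp}(q))\sqrt{k\ln(2k/\delta)}\qquad\text{for all }k. \tag{5.2}$$

Write $e=q-\phi^\top\theta$. Summing the definition of $\xi_j$ and using (3.2) gives
$$k(\bar R_k-r_\pi)=\sum_{j\le k}\xi_j+q(X_{n_1})-q(Y_k)-\theta^\top z_k-\sum_{j<k}\big(e(Y_j)-e(X_{n_{j+1}})\big).$$
The last sum is at most $k\operatorname{sp}(e)$ in absolute value, and $|q(X_{n_1})-q(Y_k)|\le\operatorname{sp}(q)$. Part (i) follows from (5.1) and (5.2).

For part (ii), the pair $Y_k$ itself passes the test in (3.1), so every wait ends. Apply part (i), and let $k\to\infty$ and then $\delta\to0$. ∎

The next lemma uses the fact that $z_k$ is fixed before $Y_k$ is drawn. The pair $Y_k$ may be extreme in many directions, but it is unlikely to be extreme in this one.

**Lemma 5.1.** *Under Assumptions 2.1 and 2.2, all $n_k$ are almost surely finite, and $\mathbb E[\min\{n_{k+1}-n_k,\,n\}]\le m_n$ for all $k,n$.*

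*Proof.* Suppose $n_k<\infty$ and condition on $\mathcal F_{n_k}$, which determines $z_k$. Let
$$w(y)=\mu\{x:z_k^\top\phi(x)\ge z_k^\top\phi(y)\}.$$
For $t>0$, the set $\{y:w(y)\le t\}$ is empty or a halfspace. In the latter case its $\mu$-mass is at most $t$, as one sees by taking a member that minimizes $z_k^\top\phi$. Assumption 2.2 therefore gives $\Pr(w(Y_k)\le t)\le Ct$.

Let $G$ be the least $i\ge1$ for which $X_{n_k+1+i\tau}$ passes the test in (3.1). By Assumption 2.1, for $i\ge1$,
$$\Pr(G>i)\le\mathbb E\,e^{-iw(Y_k)/2}\le\int_0^\infty\tfrac i2e^{-it/2}\,Ct\,dt=\frac{2C}{i}.$$
Thus $G<\infty$ almost surely, and $\mathbb E[\min\{G,n\}]\le1+2C(1+\ln n)$. The lemma follows since $n_{k+1}-n_k\le1+\tau G$ and $C\ge1$. ∎

**Proof of Theorem 3.2.** If $k(n)\le k$, then $\sum_{j\le k}\min\{n_{j+1}-n_j,n\}\ge n$. By Lemma 5.1 and Markov's inequality, $\Pr(k(n)\le k)\le km_n/n$. Take $k=\lfloor\delta n/m_n\rfloor$ and combine this with Theorem 3.1(i). ∎

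## 6. Surrogate Models (Proof of Theorem 4.1)

We learn a model whose prediction errors are uncorrelated with the features and with its own predictions. By realizability, its error on the true value function is a linear combination of these same quantities. That error is therefore nearly orthogonal to itself, and must be small.

The fitting procedure is a boosting argument of the kind used for multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). The use of randomly sampled states follows Rust (1997). Models that are accurate only on selected value functions were studied by Grimm et al. (2020).

Write $\|f\|_\mu$ for the $L^2(\mu)$ norm and $\bar f(s)=\max_a|f(s,a)|$. Assumption 2.3 gives
$$\sum_s\mu(s)\bar f(s)^2\le C\|f\|_\mu^2,\qquad\text{and hence}\qquad P\bar f\le C\|f\|_\mu. \tag{6.1}$$

### 6.1 Construction of the Model

**Lemma 6.1.** *Let Assumption 2.3 and (4.1) hold, and let $\beta>0$. An efficient algorithm, with $\beta$ in place of $\epsilon$, produces states $s_1,\dots,s_N$, rewards $\tilde r(x)\in[0,1]$, and transition probabilities $\tilde P(i\mid x)\in[c_0/N,\,C/N]$. The rewards and probabilities are efficiently computable from $\phi(x)$, and they have the following property.*

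*Fix $\gamma\in(0,1]$ and a function $v$ such that $v$ and $r+\gamma Pv$ are both $B$-linear. Let $\tilde Pv(x)=\sum_i\tilde P(i\mid x)v(s_i)$ and $e=\tilde r-r+\gamma(\tilde P-P)v$. With probability at least $1-\delta$,*
$$\|e\|_\mu\le\beta\qquad\text{and}\qquad\tilde P\bar e(x)\le\beta\ \text{ for all }x.$$

*Proof.* Let $\omega>0$ be a small accuracy parameter, chosen at the end.

*Step 1: admissible predictions.* For a distribution $\nu$ on states, define the compact convex set
$$\mathcal K(\nu)=[0,1]\times\{\mathbb E_\nu[w\psi]:\ c_0\le w\le C,\ \mathbb E_\nu w=1\}.$$
The true prediction $g^\circ(x)=(r(x),P\psi(x))$ lies in $\mathcal K(\mu)$.

Let $\chi(u)=\max\{c_0u,Cu\}$. By linear programming duality, the support function of the second factor of $\mathcal K(\nu)$ at a unit vector $z$ is
$$\min_{|t|\le1}\big\{t+\mathbb E_\nu\,\chi(z^\top\psi-t)\big\}.$$
The function $\chi$ is $C$-Lipschitz and vanishes at zero. Composition with such a function increases absolute Rademacher averages by a factor of at most $2C$ (Ledoux and Talagrand, 1991, Theorem 4.12). On $N$ points, the functions $z^\top\psi-t$ have absolute Rademacher average at most $2/\sqrt N$.

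Let $\hat\mu$ be the empirical distribution of $N$ states drawn from $\mu$. By symmetrization, the expected Hausdorff distance between $\mathcal K(\hat\mu)$ and $\mathcal K(\mu)$ is at most $8C/\sqrt N$.

Draw two independent samples of this kind, giving sets $\mathcal K_1$ and $\mathcal K_2$. For polynomial $N$, both are within distance $\omega$ of $\mathcal K(\mu)$ with probability at least $1-\delta/3$.

*Step 2: fitting.* Start from a constant function $g:\mathcal X\to\mathcal K_1$. Define
$$u(x)=(1,\phi(x),g(x)),\qquad M=\mathbb E\big[\big((R,\psi(S'))-g(X)\big)\,u(X)^\top\big].$$
Note that $\|u\|\le2$. From a fresh batch, compute an estimate $\hat M$ with $\|\hat M-M\|\le\omega$. If $\|\hat M\|\le8\omega$, stop. Otherwise replace $g(x)$ by the projection of $g(x)+\frac14\hat Mu(x)$ onto $\mathcal K_1$, and repeat. The function $g$ is stored as the list of these matrices.

Let $g^\dagger(x)$ be the projection of $g^\circ(x)$ onto $\mathcal K_1$. Then $\mathbb E[(g^\dagger-g)u^\top]$ is within $3\omega$ of $\hat M$. Since projection is nonexpansive, each update decreases $\mathbb E\|g-g^\dagger\|^2$ by at least
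$$\tfrac12\|\hat M\|\big(\|\hat M\|-3\omega\big)-\tfrac14\|\hat M\|^2\ge4\omega^2.$$
This quantity is initially at most $5$, so we may cap the number of updates at $2/\omega^2$. With polynomial batches, all estimates are accurate with probability at least $1-\delta/3$. On termination, $\|M\|\le9\omega$.

*Step 3: the error on $v$.* Adding a constant to $v$ does not change $e$, so assume $v=\psi^\top\eta$ with $\|\eta\|\le B$. Put $a=(1,\gamma\eta)$. By hypothesis,
$$a^\top g^\circ=r+\gamma Pv=c+\phi^\top\theta,$$
where $\|\theta\|\le B$ and consequently $|c|\le3B$.

The error $e_0=a^\top(g-g^\circ)$ can therefore also be written as $b^\top u$, with $b=(-c,-\theta,a)$. Since $\|a\|\le2B$ and $\|b\|\le4B$,
$$\|e_0\|_\mu^2=\mathbb E\big[a^\top(g-g^\circ)u^\top b\big]=-a^\top Mb\le72B^2\omega.$$

*Step 4: the model.* Let $s_1,\dots,s_N$ be the second sample. Project $g(x)$ onto $\mathcal K_2$, and write the result as $(\tilde r(x),\frac1N\sum_iw_i\psi(s_i))$ with admissible weights $w_i$. Set $\tilde P(i\mid x)=w_i/N$. The projection moves $g(x)$ by at most $2\omega$, so $|e-e_0|\le4B\omega$.

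The second sample is independent of $e_0$. By (6.1) and Markov's inequality, with probability at least $1-\delta/3$,
$$\frac1N\sum_i\bar e_0(s_i)^2\le216\,CB^2\omega/\delta.$$
Then $\tilde P\bar e_0\le(216\,C^2B^2\omega/\delta)^{1/2}$. A polynomially small $\omega$ gives both conclusions. ∎

### 6.2 Planning in the Model

**Proof of Theorem 4.1(i).** Apply Lemma 6.1 with $\gamma=1$ and $\beta=\epsilon$. By (2.2),
$$\tilde r(s,a)+\tilde Pv(s,a)-v(s)\le r_*+e(s,a),$$
with equality when $a$ is greedy for $q$.

Sum this relation along a trajectory of the surrogate MDP on $s_1,\dots,s_N$ and take expectations. The $v$-terms telescope. After the first step, the expectation of $|e|$ is at most $\beta$ under any policy. The optimal reward rate of the surrogate is therefore within $\beta$ of $r_*$ from every state. It can be computed by linear programming (Puterman, 1994, Section 9.3). ∎

**Proof of Theorem 4.1(ii).** Let $\hat\mu$ be the uniform distribution on the sampled states, and write
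$$P=c_0\mu+(1-c_0)P',\qquad\tilde P=c_0\hat\mu+(1-c_0)\tilde P'.$$
Both $P'$ and $\tilde P'$ are stochastic, with $P'\le2P$ and $\tilde P'\le2\tilde P$ entrywise. The functions $\gamma Pv$ and $\lambda P'v$ differ by a constant. Hence, up to additive constants, the action $\gamma$-values are the $\lambda$-discounted action values $Q^\pi$ and $Q^*$ of the MDP $(r,P')$.

*Step 1: estimating values.* Let $\mathsf M$ denote either maximization over actions or evaluation at a deterministic policy. Let $q$ be the corresponding action $\gamma$-values, and suppose that $q$ and $\mathsf Mq$ are $B$-linear.

Apply Lemma 6.1 with $v=\mathsf Mq$. After shifting $q$ by a suitable constant, we have $q+e=\tilde r+\lambda\tilde P'\mathsf Mq$. Solve
$$\tilde q=\tilde r+\lambda\tilde P'\mathsf M\tilde q$$
on the sampled states, and use the same formula to define $\tilde q$ everywhere.

Put $D=\max_x\tilde P'|\mathsf M\tilde q-\mathsf Mq|(x)$. Then $|\tilde q-q|\le|e|+\lambda D$, which gives $D\le2\beta+\lambda D$. Consequently,
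$$\|\tilde q-q\|_\mu\le2h\beta. \tag{6.2}$$

*Step 2: greedy policies.* Suppose $\pi$ is greedy for $\tilde q$, and $\|\tilde q-q-c\|_\mu\le\alpha$ for some constant $c$. By (6.1), the gap $\Gamma(s)=\max_aq(s,a)-q(s,\pi(s))$ satisfies
$$P\Gamma\le2C\alpha. \tag{6.3}$$

*Step 3: approximating $Q^*$.* In case (a), inequality (6.2) already gives an approximation to $Q^*$ up to a constant.

In case (b), use approximate policy iteration. To evaluate the current policy $\pi$, apply Step 1 with fresh data and $\psi(s)=\phi(s,\pi(s))$. Let $\pi'$ be greedy for the estimate. Executing $\pi'$ requires only the latest surrogate, so its cost does not compound over iterations.

Let $T$ and $T_{\pi'}$ be the Bellman operators of $(r,P',\lambda)$. By (6.2) and (6.3), with $\kappa=8Ch\beta$,
$$T_{\pi'}Q^\pi\ge TQ^\pi-\kappa\ge Q^\pi-\kappa.$$
Iterating $T_{\pi'}$ gives $Q^{\pi'}\ge Q^\pi-h\kappa$. Applying it once more gives $Q^{\pi'}\ge TQ^\pi-h\kappa$. Thus
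$$\|Q^*-Q^{\pi'}\|_\infty\le\lambda\|Q^*-Q^\pi\|_\infty+h\kappa.$$
After $I$ iterations and one final evaluation, we have an approximation to $Q^*$, up to a constant, with $L^2(\mu)$ error at most $h\lambda^I+8Ch^3\beta+2h\beta$.

In both cases, polynomial choices of $I$ and $1/\beta$ make the error at most $\epsilon/(2C)$. We divide the failure probability $\delta$ among the calls to Lemma 6.1.

*Step 4: the reward rate.* Return the greedy policy $\pi$ for the final approximation. By (6.3), its gap $\Gamma$ with respect to the optimal action $\gamma$-values satisfies $P\Gamma\le\epsilon$. Let $P^\infty$ be the Cesàro limit of its state transition matrix. Then $P^\infty\Gamma\le\epsilon$.

If $\gamma=1$, equation (2.2) gives $r(\pi,\cdot)=r_*-P^\infty\Gamma$, which proves the claim. If $\gamma<1$, the discounted optimality equation gives
$$r(\pi,\cdot)=(1-\gamma)P^\infty v_\gamma^*-P^\infty\Gamma.$$
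For a solution $v$ of (2.2), the discounted Bellman operator does not decrease the function $r_*/(1-\gamma)+v-\max v$. That function is therefore at most $v_\gamma^*$, so $(1-\gamma)v^*_\gamma\ge r_*-(1-\gamma)H$. ∎

## 7. Complexity of Q-Learning (Proofs of Theorems 4.2, 4.3)

### 7.1 The Upper Bound

We use the linear programming characterization of $r_*$, as in approximate linear programming (de Farias and Van Roy, 2003). As in Xie and Jiang (2021), a wrong candidate is exposed by a test that depends on how it differs from the true value function. We take the tests to be squares of polynomials, so that one can be found by an eigenvalue computation.

Let $\Theta=\{\theta:\|\theta\|_1\le B\}$, and let $\Psi(x)=(1,\phi(x))^{\otimes\ell}$, a vector of dimension $D=(d+1)^\ell$. For a trial reward rate $\rho\in[0,2]$, define
$$\delta_\theta=R+\max_a\phi(S',a)^\top\theta-\phi(X)^\top\theta,\qquad L(\theta,u)=\mathbb E\big[(u^\top\Psi(X))^2(\delta_\theta-\rho)\big].$$
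The function $L$ is convex in $\theta$ and is a quadratic form in $u$. Put $\zeta=\epsilon5^{-\ell}/8$.

**Lemma 7.1.** *If $\rho\ge r_*$, then $L(\theta_*,u)\le0$ for all $u$. If $\rho\le r_*-\epsilon$, then for every $\theta\in\Theta$ some unit vector $u$ has $L(\theta,u)\ge4\zeta$.*

*Proof.* The first claim holds because $\mathbb E[\delta_{\theta_*}\mid X]=r_*$.

For the second, let $\pi$ be the greedy policy in Theorem 4.2. Put $\Delta=\phi^\top(\theta_*-\theta)$ and $M=\max_xP_\pi\Delta(x)$. Then $|\Delta|\le2B$ and
$$\mathbb E[\delta_\theta\mid X]\ge r_*+\Delta(X)-M.$$
From a pair attaining $M$, the next value of $\Delta$ is at least $M-\epsilon/8$ with probability at least $\epsilon/(40B)$. By Assumption 2.2,
$$\mu\{\Delta\ge M-\epsilon/8\}\ge\epsilon/(40BC).$$

Let $w=(1+\Delta/(4B))^{2\ell}$. Under the distribution proportional to $w\mu$, the set $\{\Delta\le M-\epsilon/4\}$ has mass at most
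$$\frac{40BC}{\epsilon}\Big(1-\frac{\epsilon}{48B}\Big)^{2\ell}\le\frac{\epsilon}{16B}.$$
The mean of $\Delta-M$ under this distribution is therefore at least $-\epsilon/2$. Since $w\ge4^{-\ell}$, we obtain $\mathbb E[w(\delta_\theta-\rho)]\ge\epsilon4^{-\ell}/2$.

Finally, $w=(u^\top\Psi)^2$ for $u=(1,(\theta_*-\theta)/(4B))^{\otimes\ell}$, and $\|u\|^2\le(5/4)^\ell$. Normalizing $u$ proves the claim. ∎

**Proof of Theorem 4.2.** Put $G=3D\sqrt d$. To test $\rho$, start at $\theta=0$ and repeat the following steps at most $1+\lceil B^2G^2/\zeta^2\rceil$ times.

1. Estimate the symmetric matrix of $L(\theta,\cdot)$ within $\zeta$ in operator norm. If the largest eigenvalue of the estimate is below $3\zeta$, accept $\rho$.
2. Otherwise take a top unit eigenvector $u$, so that $L(\theta,u)\ge2\zeta$. With $a_\theta$ a greedy action for $\theta$ at $S'$, estimate the subgradient
$$\mathbb E\big[(u^\top\Psi(X))^2\big(\phi(S',a_\theta)-\phi(X)\big)\big]$$
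within $\zeta/(2B)$ in each coordinate. Call the estimate $\hat g$, and note that $\|\hat g\|\le G$.
3. Replace $\theta$ by the Euclidean projection of $\theta-\zeta\hat g/G^2$ onto $\Theta$.

If $\rho\le r_*-\epsilon$, Lemma 7.1 shows that $\rho$ is never accepted. If $\rho\ge r_*$, convexity gives $\hat g^\top(\theta-\theta_*)\ge\zeta$ at every update. Each update then decreases $\|\theta-\theta_*\|^2$ by at least $\zeta^2/G^2$, so $\rho$ is accepted.

The least accepted multiple of $\epsilon$ in $[0,2]$ is thus within $\epsilon$ of $r_*$. All dimensions, iteration counts, and inverse tolerances are $d^{O(\ell)}$. ∎

### 7.2 The Lower Bound

We hide a reward function from all statistics of low degree. We then add a small dependence of the next state on the action, also hidden from such statistics, which makes the optimal action values exactly linear. The final Fourier argument is the standard one for SQ lower bounds (Blum et al., 1994; Feldman et al., 2018).

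Let $m=2^{17}k$. On the cube $\{\pm1\}^m$ with the uniform distribution, define
$$t(y)=\frac1m\sum_iy_i,\qquad \mathcal T=\{y:|t(y)|>1/64\}.$$
Call a function *hidden* if it is orthogonal to every polynomial of degree less than $k$.

**Lemma 7.2.** *There are a probability density $\nu$ and a function $f$ on the cube such that:*

*(i) $\nu=0$ on $\mathcal T$, and $\nu-1$ is hidden;*

*(ii) $f=t$ on $\mathcal T$, $|f|\le0.01$ off $\mathcal T$, and $(1+\nu)f$ is hidden.*

*Proof.* Hoeffding's inequality gives $\Pr(\mathcal T)\le2e^{-16k}$. Every polynomial $U$ of degree at most $k$ satisfies $\|U\|_{L^2}\le e^k\|U\|_{L^1}$ (O'Donnell, 2014, Theorem 9.22). By Cauchy–Schwarz, $\mathbb E[|U|\mathbf 1_{\mathcal T}]\le\sqrt2e^{-7k}\,\mathbb E|U|$. Hence
$$\mathbb E[|U|\mathbf 1_{\mathcal T}]\le0.01\,\mathbb E[|U|\mathbf 1_{\mathcal T^c}].$$

Let $g$ be supported on $\mathcal T$ with $|g|\le1$. On polynomials of degree less than $k$, the map $U\mathbf 1_{\mathcal T^c}\mapsto\mathbb E[gU]$ is a well-defined linear functional. Its norm with respect to $L^1$ is at most $0.01$. By the Hahn–Banach theorem, there is $g'$ supported on $\mathcal T^c$, with $|g'|\le0.01$, such that $g-g'$ is hidden.

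Apply this to $g=\mathbf 1_{\mathcal T}$ and set $\nu=1-g+g'$. Then apply it to $g=t\mathbf 1_{\mathcal T}$ and set $f=(g-g')/(1+\nu)$. ∎

**Proof of Theorem 4.3.**

*Step 1: the MDPs.* Take $|\mathcal A|=2^{m+2}$ and $d=mN$, where $N$ will tend to infinity with $k$ fixed. A state is a list of $m\times N$ sign matrices, one for each action. The feature vector $\phi(s,a)$ is the matrix for action $a$. Densities on states are taken relative to the uniform distribution.

In the *null MDP*, the next state is uniform and the reward is an independent fair bit. It has $q=0$ and $r_*=1/2$, and it has all the listed properties.

There is also a *planted MDP* for each $\sigma\in\{1,\dots,N\}^m$. Let $y(s,a)\in\{\pm1\}^m$ consist of the entries $(i,\sigma_i)$ of the matrix $\phi(s,a)$. Define the state density $F(s)=\prod_a\nu(y(s,a))$.

Let $V_+$ and $V_-$ be the means of $\max_at(y(s,a))$ under the densities $1$ and $F$, respectively. Under the uniform distribution, some action has $y=(1,\dots,1)$ with probability at least $1-e^{-4}$. Thus $V_+\ge0.96$, whereas $|V_-|\le1/64$. Put
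$$b=\frac{2(t-f)}{V_+-V_-}.$$
By Lemma 7.2, $|t-f|\le0.03$, so $|b|\le0.1$.

From a pair with vector $y$, the reward is Bernoulli with mean $(1+f(y))/2$. Independently, the next state has density
$$\frac{1+b(y)}2+\frac{1-b(y)}2F. \tag{7.1}$$

*Step 2: the listed properties.* Let $\mu$ have state density $(1+F)/2$ and uniform actions. Under $\mu$, the vector $y$ has density $(1+\nu)/2$. Both $t$ and $f$ then have mean zero, and so does $b$. Hence $\mu$ is stationary. The density (7.1) lies between $0.9$ and $1.1$ times $(1+F)/2$.

The function $q=t(y)/2$ is linear in $\phi$, with weights of $\ell_1$-norm $1/2$. With $v=\max_aq(\cdot,a)$,
$$r+Pv=\frac{1+f}2+\frac{V_++V_-}4+\frac{b\,(V_+-V_-)}4=q+\frac12+\frac{V_++V_-}4.$$
Thus $q$ solves (2.2), and $r_*>0.73$.

*Step 3: low-degree statistics.* Relative to the null MDP, a planted transition $(s,a,R,s')$ has density
$$\Lambda=\frac{1+F(s)}2\,\big(1+(2R-1)f(y)\big)\Big(\frac{1+b(y)}2+\frac{1-b(y)}2F(s')\Big),\qquad y=y(s,a).$$
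Fix $(a,R)$ and regard $\Lambda$ as a function of the $2|\mathcal A|$ vectors $y(s,\cdot)$ and $y(s',\cdot)$. This function depends on neither $\sigma$ nor $N$.

Integrate it against a Fourier character having fewer than $k$ coordinates in each vector. Since $\nu-1$ is hidden, we may replace $F(s')$ by $1$, which makes the last factor equal to $1$. We may likewise replace $\nu$ by $1$ for the unchosen actions at $s$. What remains is $\frac12(1+\nu(y))(1+(2R-1)f(y))$, which differs from $1$ by a hidden function.

It follows that
$$\Lambda-1=\sum_Jc_J(a,R)\,\chi_{J,\sigma},$$
where every character in the sum involves at least $k$ distinct row indices. The number of terms and their coefficients depend only on $k$.

For fixed $J$, distinct values of $\sigma$ on the rows involved give orthonormal characters of the matrix entries. There are at least $N^k$ such values. Let $\sigma$ be uniformly random, and let $W$ be any query. Applying Bessel's inequality for each $J$, and then Cauchy–Schwarz over $J$, gives
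$$\mathbb E_\sigma\big[(\mathbb E_{\rm planted}W-\mathbb E_{\rm null}W)^2\big]\le M_kN^{-k}, \tag{7.2}$$
where $M_k$ depends only on $k$.

*Step 4: indistinguishability.* Answer each query with its null expectation whenever that answer is valid. Fix the algorithm's random seed, and consider its queries when all answers are null expectations. By (7.2) and a union bound, the fraction of $\sigma$ for which some such answer is invalid is at most $M_kd^{3k/5}N^{-k}$. This tends to zero as $N\to\infty$.

With probability $1-o(1)$, the algorithm therefore gives the same output on a random planted MDP as on the null MDP. Their optimal reward rates differ by more than $0.2$, which proves (i).

*Step 5: policies.* Fix a policy $\pi$ chosen independently of $\sigma$. After the first step, the state distribution is always a mixture of the densities $1$ and $F$. Under $F$, no action has $y\in\mathcal T$. Consequently,
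$$r(\pi,\cdot)\le0.505+\alpha_\sigma/2,$$
where $\alpha_\sigma$ is the probability that $\pi$ chooses an action with $y\in\mathcal T$ at a uniform state. Moreover,
$$\mathbb E_\sigma\alpha_\sigma\le\mathbb E_s\max_a\Pr\nolimits_\sigma\big(y(s,a)\in\mathcal T\big).$$

Given $s$, the coordinates of $y(s,a)$ are independent, and their means are the row averages of $\phi(s,a)$. As $N\to\infty$, these finitely many averages tend to zero in probability. The right side of the last display does not depend on $\pi$, and it tends to $\Pr(\mathcal T)<10^{-5}$.

For large $N$, Markov's inequality gives $\alpha_\sigma\le0.01$ for at least $99\%$ of all $\sigma$. For those $\sigma$, we have $r(\pi,\cdot)\le0.51<r_*-0.2$. Applying this to the policy returned on the null MDP, together with Step 4, proves (ii). ∎

## 8. Conclusions and Discussion

With adequate coverage, realizability suffices to evaluate a policy off-policy at linear cost per step. It also suffices for polynomial-time control when the features represent both optimal value functions, or the action values of all policies. When they represent only the optimal action values, the SQ complexity of finding the optimal reward rate is $d^{\Theta(\log C)}$.

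The results have three main limitations. First, the quantitative bounds require coverage of one-step transitions from every pair, which is stronger than ordinary concentrability. Some strengthening is necessary (Foster et al., 2022), but we have not identified the weakest one. Second, Theorem 4.1 finds a policy only through discounting or the minorization (4.1), and Theorem 4.2 estimates only the reward rate. We do not know whether a linear solution of (2.2) suffices to learn a policy from polynomially many samples in every weakly communicating MDP with good coverage. Third, Theorem 4.3 is unconditional but applies only to SQ algorithms. It does not exclude methods that exploit individual samples, as the algorithms of Sections 3 and 4.1 do.

## References

Abounadi, J., Bertsekas, D., and Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40(3).

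Antrobius, D. and Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1).

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

de Farias, D. P. and Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6).

Feldman, V., Perkins, W., and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47(4).

Fonteneau, R., Murphy, S., Wehenkel, L., and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.

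Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. *ICML*.

Grimm, C., Barreto, A., Singh, S., and Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. *NeurIPS*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. *COLT*.

Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.

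Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6).

Kolter, J. Z. (2011). The fixed points of off-policy TD. *NeurIPS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J. and Ryu, E. K. (2025). Finite-time bounds for average-reward fitted Q-iteration. *NeurIPS*.

Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. (2023). A complete characterization of linear estimators for offline policy evaluation. *Journal of Machine Learning Research*, 24.

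Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica*, 65(3).

Tkachuk, V., Weisz, G., and Szepesvári, C. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*.

Tsitsiklis, J. N. and Van Roy, B. (1999). Average cost temporal-difference learning. *Automatica*, 35(11).

Wan, Y., Yu, H., and Sutton, R. S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Yu, H. and Heidt, I. (2026). Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326.

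Yu, H., Wan, Y., and Sutton, R. S. (2025). Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218.

Zhang, S., Wan, Y., Sutton, R. S., and Whiteson, S. (2021). Average-reward off-policy policy evaluation with function approximation. *ICML*.
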